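# LoRA Provides Differential Privacy Until Its Adapters Can Be Extracted

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

LoRA starts from Gaussian matrices, and it has been proposed that this randomness alone makes fine-tuning differentially private. This is known to fail when the weights are published. We show that it holds for published *predictions*, and we determine for how many.

Consider $L$ adapters of rank $r$ and input width $m$. An attacker picks queries adaptively from a public pool with generic features and receives one exact linear readout per query. Up to $Lrm-8Lr^2$ answers are differentially private with no added noise. This holds for every smooth and stable training algorithm that produces adapters of full rank $r$, including multi-step SGD on nonconvex losses. With $Lrm+1$ answers, the attacker can recover the weights and privacy collapses. For a well-conditioned fixed gradient and non-adaptive queries, the privacy loss grows as $\sqrt r$, which is tight up to logarithmic factors.

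## 2 Introduction

LoRA (E. Hu et al., 2022) fine-tunes a weight matrix by adding a product $\mathbf B_\ell\mathbf A_\ell$, where $\mathbf B_\ell$ starts at zero and $\mathbf A_\ell$ is a Gaussian sketch. Malekmohammadi and Farnadi (2024) asked why such models resist membership inference. They proposed that the sketch gives differential privacy (DP) by design, with a guarantee that improves as the rank decreases.

Their argument has two gaps. It treats multiplication by the secret matrix $\mathbf A_\ell$ as post-processing. It also treats the cumulative gradient as independent of $\mathbf A_\ell$, which is generally false after the first step. The conclusion does fail for published weights: Y. Hu et al. (2026) showed that neighboring datasets can be distinguished perfectly.

However, the attacks that LoRA was observed to resist do not see the weights. They see a few outputs of the model. This leaves the following question:

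<p align="center"><i>How much of a LoRA model can be revealed before its sketch stops protecting the data?</i></p>

We show that each Gaussian entry of the sketch pays for essentially one answer. Our contributions are:

- We identify $Lr(m-r)$ directions in which the LoRA update stays random, however strongly training depends on the sketch (Section 5).
- We prove that unmodified LoRA is DP against $(1-\gamma)Lrm$ adaptive generic queries, for any $\gamma\ge 8r/m$ (Theorem 6.1). The attacker may know both candidate datasets and the batch order.
- We prove that privacy collapses beyond $Lrm$ queries (Theorem 7.1). This locates the threshold within a factor $1-8r/m$.
- We show that the $\sqrt r$ dependence is tight, and that some genericity of the queries is necessary (Proposition 7.2).

## 3 Related Work

Blocki et al. (2012), Sheffet (2019) and Lev et al. (2025) proved privacy for the Gaussian sketch $\mathbf G\mathbf A^\top$ of a well-conditioned matrix. Hao et al. (2024) observed that LoRA produces updates of the form $\mathbf G\mathbf A^\top\mathbf A$.

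The closest work is Y. Hu et al. (2026). They prove that this second mechanism is DP for vectors, show that a symmetry constraint breaks it for matrices, and restore privacy by adding noise. They note that the earlier experiments use a weaker attacker. We know of no previous guarantee against such an attacker for noise-free, matrix-valued LoRA.

Private prediction (Papernot et al., 2017; Dwork and Feldman, 2018) protects answers by randomizing each one. Here every answer is the exact output of one fixed model. Hyland and Tople (2019) studied empirically whether a secret training seed gives privacy. Che et al. (2026) study the recovery of adapters from model outputs.

Our proofs adapt several known tools:

- Changing variables in the seed is how objective perturbation is analyzed (Chaudhuri et al., 2011; Watkins and Arora, 2026). Our tail bound for the resulting density ratio follows the method in Üstünel and Zakai (2000).
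- Our singular value bound uses the sparse/spread decomposition of Rudelson and Vershynin (2009). It is related to the smoothed analysis of Khatri–Rao products by Bhaskara et al. (2014). We need arbitrary shifts and almost the full dimension.
- The extraction argument is the covering argument of Riegler et al. (2015).

## 4 Preliminaries

**Basic Notation.** There are $L$ adapters in $\mathbb R^{n\times m}$, with $r\le n\le m$. We identify a tuple of $L$ matrices with the corresponding block-diagonal matrix, so the whole update is $\mathbf{BA}$. The blocks of the initial sketch $\mathbf A^0$ have i.i.d. $\mathcal N(0,1/m)$ entries. The number of these entries is
$$d:=Lrm .$$
For frozen $\mathbf A$, variance $1/r$ with learning rate $\eta$ gives the same model as variance $1/m$ with learning rate $\eta m/r$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_r$ for the $r$-th largest singular value. Derivatives are denoted by $\mathrm D$. For linear and bilinear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. $C_0$ denotes a large absolute constant, which may differ between statements.

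**Differential Privacy.** Random variables $X,X'$ are *$(\epsilon,\delta)$-indistinguishable* if $\Pr[X\in\mathcal E]\le e^\epsilon\Pr[X'\in\mathcal E]+\delta$ for all events $\mathcal E$, and likewise with $X,X'$ exchanged. A mechanism is $(\epsilon,\delta)$-DP on a class of datasets if this holds for its outputs on all neighbors $\mathcal D,\mathcal D'$ in the class (Dwork et al., 2006). Neighbors have size $N$ and differ in one record.

**Queries.** A query is a pair $\mathbf u\in\mathbb R^{Ln}$, $\mathbf h\in\mathbb R^{Lm}$. Its answer is
$$\mathbf u^\top\mathbf{BA}\mathbf h=\sum_{\ell}\mathbf u_\ell^\top\mathbf B_\ell\mathbf A_\ell\mathbf h_\ell .$$
For an adapter followed by a linear head, this is exactly the change in one logit. For a deep network, it is the change in a scalar output of the linearized model, where $\mathbf h_\ell$ is the layer input and $\mathbf u_\ell$ is the back-propagated vector. Training is never linearized.

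**Definition 4.1 (Generic pool).** Let $\kappa\ge1$. A pool $(\mathbf u_q,\mathbf h_q)_{q\le P}$ is *$\kappa$-generic* if $P\le\kappa d$ and its $2P$ vectors are Gaussian, independent of each other and of $\mathbf A^0$, with means of norm at most $\kappa$ and covariances between $\mathbb I$ and $\kappa\mathbb I$.

The means may be chosen adversarially. Large $\kappa$ therefore describes a large dictionary of arbitrary queries, each slightly perturbed.

The attacker sees the pool and asks at most $k$ of its queries. Its *view* consists of the pool, its own coins, and the answers. Only $\mathbf A^0$ is secret. All other training randomness is fixed and public.

## 5 Training does not remove the randomness of the sketch

We regard the trained factors as $C^2$ functions of $\mathbf A^0$. They are $(\mathbf B,\mathbf A)$ on $\mathcal D$ and $(\mathbf B',\mathbf A')$ on $\mathcal D'$.

Suppose first that $\mathbf A$ is frozen. Perturbing the sketch in a direction $\mathbf H$ changes the update by $\mathbf{BH}+\mathrm D\mathbf B[\mathbf H]\mathbf A$. The second term contains all the training dynamics, and it can cancel the first along particular queries. However, if $\mathbf \Pi$ is the projector onto $\ker\mathbf A$, then
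$$\mathrm D(\mathbf{BA})[\mathbf H]\,\mathbf \Pi=\mathbf B\mathbf H\mathbf \Pi. \tag{1}$$
If each $\mathbf B_\ell$ has rank $r$, the update can therefore move in $Lr(m-r)$ independent directions under any training algorithm. We only need upper bounds on the dynamics.

**Definition 5.1 (Regular pair).** A pair $(\mathcal D,\mathcal D')$ is *$(\kappa,\Delta,\delta)$-regular* if the following holds with probability at least $1-\delta$ over $\mathbf A^0$.

1. $\sigma_r(\mathbf B_\ell)\ge1/\kappa$ for all $\ell$, and $\|(\mathrm D\mathbf A)^{-1}\|\le\kappa$.
2. Within distance $m^{-1/2}$ of $\mathbf A^0$, each $\mathbf X\in\{\mathbf B,\mathbf A,\mathbf B',\mathbf A'\}$ has $\|\mathbf X\|_2$, $\|\mathrm D\mathbf X\|$ and $\sqrt r\,\|\mathrm D^2\mathbf X\|$ at most $\kappa$.
3. On the same ball, each $\mathbf X\in\{\mathbf B'-\mathbf B,\mathbf A'-\mathbf A\}$ has $|\mathbf X|\le\Delta$ and $\|\mathrm D\mathbf X\|_{HS}\le\sqrt m\,\Delta$.

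We may first multiply $\mathbf B,\mathbf B'$ by a common constant, which does not affect privacy. For frozen $\mathbf A$, $\mathrm D\mathbf A$ is the identity.

The bound on $\sigma_r(\mathbf B_\ell)$ replaces the eigenvalue assumption of Malekmohammadi and Farnadi. It asks for rank $r$ rather than rank $n$. For SGD, the other conditions follow from smoothness.

**Lemma 5.2 (SGD).** Let the per-sample losses be $C^3$ in the adapters, with derivatives of orders one to three bounded by $\beta$. Freeze $\mathbf A$ and run $T$ SGD steps from $\mathbf B=\mathbf 0$ with rate $\eta$ and batch size $b$, using each record $Tb/N$ times. Put
$$\tau=\eta T,\qquad\Lambda=e^{16\beta\tau},\qquad Y=C_0\Lambda(1+\beta\tau)^3 .$$
Assume $m\ge2\log(2L/\delta)$ and $\Pr[\min_\ell\sigma_r(\mathbf B_\ell)\ge\sigma]\ge1-\delta/2$. Then for every neighbor $\mathcal D'$, the pair is $(\kappa,\Delta,\delta)$-regular with
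$$\kappa=\max\{\sqrt r\,Y^3,1/\sigma\},\qquad\Delta=4\sqrt{Lr}\,Y^3/N .$$
For convex losses and $\eta\beta\le1/8$, one may take $\Lambda=1$. If $\beta\tau\le1/C_0$, the conclusion also holds when $\mathbf A$ is trained.

Earlier analyses treat the *fixed-gradient model*. There $\mathbf A$ is frozen and $\mathbf B=-\mathbf G\mathbf A^\top$, with $\mathbf G$ independent of $\mathbf A$. This is exact for one step and for linear losses.

**Lemma 5.3 (Fixed gradient).** Suppose $\mathbf G\mathbf G^\top\succeq\bar\lambda\mathbb I$, $|\mathbf G'-\mathbf G|\le B_S\le\sqrt{\bar\lambda}$, and $C_0\log(d/\delta)\le r\le n/4$. Then the pair is $(\kappa,\Delta,\delta)$-regular with
$$\kappa=8\|\mathbf G\|_2\sqrt{m/(n\bar\lambda)},\qquad\Delta=3B_S\sqrt{r/(m\bar\lambda)} .$$

## 6 LoRA provides DP for almost $Lrm$ queries

**Theorem 6.1.** Let $\delta\in(0,1)$, $8r/m\le\gamma<1$ and $k\le(1-\gamma)Lrm$. Let the pool be $\kappa$-generic and let $(\mathcal D,\mathcal D')$ be $(\kappa,\Delta,\delta)$-regular. Define
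$$\Theta=\frac{\kappa L}{\gamma}\,\log\Big(\frac d\delta\Big)\Big(\frac d\delta\Big)^{\frac1{\gamma r}+\frac rm},\qquad \epsilon=\Theta^{C_0/\gamma}\sqrt m\,\Delta ,$$
and assume $\epsilon\le1$. Then the attacker's views under $\mathcal D$ and $\mathcal D'$ are:

**(a)** $(\epsilon,3\delta)$-indistinguishable if it chooses its queries before seeing any answer;

**(b)** $(\sqrt d\,\epsilon,3\delta)$-indistinguishable if it chooses them adaptively.

Both statements remain true if $\mathcal D'$ is chosen after seeing the pool, provided every possible choice gives a regular pair.

The last sentence covers membership inference, where the disputed record is itself a query. The last factor of $\Theta$ is at most $e^2$ when $\gamma^{-1}\log(d/\delta)\le r\le m/\log(d/\delta)$. By post-processing, a student model distilled from the answers can be published in full.

**Sketch of the proof.** For most sketches, we find a nearby sketch that gives exactly the same answers after training on the other dataset. This requires the Jacobian of the $k$ answers to be well conditioned. By (1), its rows contain random rank-one matrices that are independent of the term coming from training. We show that any $(1-\gamma)d$ such rows are robustly independent, whatever that term is. A Gaussian change of variables then bounds the cost of moving the sketch. Appendices B.1–B.3 give the full proof.

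Substituting Lemmas 5.2 and 5.3 gives two corollaries.

**Corollary 6.2.** In the setting of Lemma 5.2, fix the dimensions with $m>8r$, together with $\beta,\tau,\sigma,\delta$ and the pool parameter. Then for large $N$, LoRA is $(O(1/N),3\delta)$-DP against $Lrm-8Lr^2$ adaptive queries, on the datasets that satisfy the singular value assumption.

**Corollary 6.3.** In the setting of Lemma 5.3, let $\gamma$, $L$, $m/n$, $\|\mathbf G\|_2^2/\bar\lambda$ and the pool parameter be constants. Let $r\le\min\{\gamma m/8,\ m/\log(d/\delta)\}$. Then Theorem 6.1 holds with
$$\epsilon=\operatorname{polylog}(d/\delta)\cdot B_S\sqrt{r/\bar\lambda}.$$

The privacy parameter claimed by Malekmohammadi and Farnadi is of order at least $nB_S\sqrt{r/\bar\lambda}$. In this regime, Corollary 6.3 attains that level, up to logarithms, against adaptive queries. Against non-adaptive queries it saves a factor of $n$.

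## 7 LoRA loses its privacy after $Lrm$ queries

Call an update *reachable* from a dataset if training on that dataset produces it for some $\mathbf A^0$.

**Theorem 7.1.** Fix $\mathcal D,\mathcal D'$ and ask the first $k>Lrm$ queries of a generic pool.

**(a)** Almost surely, the true update is the only update reachable from $\mathcal D$ or $\mathcal D'$ that agrees with the answers.

**(b)** In the fixed-gradient model, suppose $\operatorname{rank}\mathbf G_1\ge2$ and $\mathbf G_1'$ is not a multiple of $\mathbf G_1$. Then the two views are mutually singular.

**(c)** Freeze $\mathbf A$, and let $\mathcal D'=\mathcal D_\zeta$ depend on a parameter $\zeta$ in an open set, with $\mathbf B'$ of class $C^1$ in $(\zeta,\mathbf A)$. Suppose that almost everywhere each $\mathbf B'_\ell$ has rank $r$ and $\partial_\zeta\mathbf B'$ has rank greater than $Lr^2$. Then the views are mutually singular for almost every $\zeta$.

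Mutual singularity rules out $(\epsilon,\delta)$-DP for every $\epsilon$ and every $\delta<1$. We make no claim about the running time of this attack.

Part (c) applies to one epoch of SGD with $n>r$ when the replaced record lies in the last batch and has loss $\langle\zeta,\mathbf W\rangle$ with $|\zeta|<\beta$. In that case $\mathbf B'$ is affine in $\zeta$ with surjective derivative. So the threshold in Corollary 6.2 is also sharp for multi-step training.

Full fine-tuning has no sketch. The proof of (a) then applies with $d=0$, and one query identifies the weights. In this threat model, that is the difference between the two methods.

**Proposition 7.2.** Consider the fixed-gradient model with $L=1$.

**(a)** Let $(\mathbf u,\mathbf h)$ be a query from the pool, and let $\mathbf G'=\mathbf G+B_S\,\mathbf u\mathbf h^\top/(|\mathbf u||\mathbf h|)$ with $\sqrt rB_S\le\|\mathbf G\|_2$. If the views for this single query are $(\epsilon,\delta)$-indistinguishable, then
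$$e^\epsilon-1+\sqrt\delta\ \ge\ \frac{\sqrt r\,B_S}{5\|\mathbf G\|_2}.$$

**(b)** Under the hypothesis of Theorem 7.1(b), two exactly chosen queries make the views mutually singular.

In (a), the change in gradient has the direction that the queried record itself contributes. Querying the disputed record therefore matches the non-adaptive bound of Corollary 6.3 up to logarithms, when $\delta$ is small. Part (b) shows that no such guarantee holds for unrestricted queries.

## 8 Conclusion

The sketch in LoRA is a real but finite source of differential privacy. It protects generic predictions until their number nearly equals the number of its entries. Beyond that number, the weights are exposed. This reconciles LoRA's resistance to black-box attacks with its failure against white-box attacks.

The guarantee assumes linear readouts, a Gaussian component in the query features, and nondegenerate trained adapters. It degrades polynomially with the pool size. We have not optimized the factor $\Theta^{C_0/\gamma}$, and we do not know whether the factor $\sqrt d$ for adaptivity is necessary.

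# Appendix

## A Useful results

**Lemma A.1 (Davidson and Szarek, 2001).** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For a standard Gaussian $a\times b$ matrix with $a\ge b$, the events $\sigma_{\max}>\sqrt a+\sqrt b+t$ and $\sigma_{\min}<\sqrt a-\sqrt b-t$ each have probability at most $e^{-t^2/2}$.

**Lemma A.2 (Matrix Chernoff; Tropp, 2012).** Let $\mathbf X_q$ be independent positive semidefinite $p\times p$ matrices with $\|\mathbf X_q\|_2\le R$. For $t\ge2e\|\sum_q\mathbb E\mathbf X_q\|_2$,
$$\Pr\Big[\big\|\textstyle\sum_q\mathbf X_q\big\|_2\ge t\Big]\le p\,2^{-t/R}.$$

**Lemma A.3 (Small balls).** If $\mathbf x$ is Gaussian with covariance $\mathbf \Sigma$ and any mean, then for $a,x>0$,
$$\Pr[|\mathbf x|\le x]\le e^{ax^2/2}\det(\mathbb I+a\mathbf \Sigma)^{-1/2}.$$
In particular, $\mathbf \Sigma\succeq\kappa^{-2}\mathbb I_j$ implies $\Pr[|\mathbf x|\le t\sqrt j]\le(2\kappa t)^j$.

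*Proof.* A Gaussian integral gives $\mathbb Ee^{-a|\mathbf x|^2/2}\le\det(\mathbb I+a\mathbf \Sigma)^{-1/2}$. Apply Markov's inequality. For the second claim, take $a=t^{-2}$. ∎

## B Proofs

### B.1 Moving a Gaussian seed

Let $Z$ be standard Gaussian in $\mathbb R^d$, with density $\phi$.

**Lemma B.1.** Let $F,F':\mathbb R^d\to\mathbb R^k$ be $C^2$, let $\Omega\subset\mathbb R^d$ be measurable, and let $\omega\ge1$. Suppose that within distance $1/\omega$ of $\Omega$, both $f=F$ and $f=F'$ satisfy, for all unit vectors $\mathbf c,\mathbf v$,
$$\omega^{-1}\le|\mathrm Df^\top\mathbf c|\le\omega,\qquad\|\mathrm D^2f[\mathbf v,\cdot]\|_{HS}\le\omega,\qquad\|\nabla^2\langle\mathbf c,f\rangle\|_{HS}\le\omega .$$
Suppose also that $|F-F'|\le\mu$ and $\|\mathrm DF-\mathrm DF'\|_{HS}\le\mu$ there, and that $\nu:=12\omega^7\mu\le1/2$.

Then there is a $C^1$ map $V$ near $\Omega$ such that $F'(z+V(z))=F(z)$ and $z\mapsto z+V(z)$ is injective on $\Omega$. Moreover, the function
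$$\psi(z)=\log\frac{\phi(z+V(z))\det(\mathbb I+\mathrm DV(z))}{\phi(z)}$$
satisfies
$$\psi(z)\ge-\nu(\sqrt d+|z|+1)\ \text{ on }\Omega,\qquad\Pr\big[Z\in\Omega,\ \psi(Z)<-2\nu\log(e/\delta)\big]\le\delta. \tag{2}$$

*Proof.* **Construction.** Let $U$ be the open $1/(2\omega)$-neighborhood of $\Omega$. For $z\in U$ put $J=\mathrm DF'(z)$, and consider
$$\mathbf c\mapsto\mathbf c-(JJ^\top)^{-1}\big(F'(z+J^\top\mathbf c)-F(z)\big)\qquad\text{on }|\mathbf c|\le3\omega^2\mu .$$
Here $|J^\top\mathbf c|\le3\omega^3\mu\le1/(2\omega)$, so the hypotheses apply. The derivative of this map is $(JJ^\top)^{-1}(J-\tilde J)J^\top$, where $\tilde J=\mathrm DF'(z+J^\top\mathbf c)$. Its norm is at most $3\omega^7\mu\le1/2$. The map moves $\mathbf 0$ by at most $\omega^2\mu$.

There is therefore a unique fixed point $\mathbf c(z)$. It satisfies $|\mathbf c|\le2\omega^2\mu$ and $\|(\tilde JJ^\top)^{-1}\|\le2\omega^2$, and it is $C^1$ by the implicit function theorem. Set $V=J^\top\mathbf c$, so that $|V|\le2\omega^3\mu$.

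**Derivative.** We have $\mathrm DV=E+J^\top\mathrm D\mathbf c$, where $E=\nabla^2\langle\mathbf c,F'\rangle(z)$ is computed with $\mathbf c$ held fixed. Thus $\|E\|_{HS}\le2\omega^3\mu$. Differentiating $F'(z+V)=F(z)$ gives
$$\tilde JJ^\top\mathrm D\mathbf c=(\mathrm DF-J)+(J-\tilde J)-\tilde JE .$$
The right side has Hilbert–Schmidt norm at most $5\omega^4\mu$. Hence $\|\mathrm DV\|_{HS}\le\nu$.

It follows that $V$ is $\nu$-Lipschitz on $\Omega$. For two points closer than $1/(2\omega)$, integrate along the segment between them, which lies in $U$. For other pairs, use $|V|\le2\omega^3\mu$. So $z\mapsto z+tV(z)$ is injective on $\Omega$ whenever $|t|\le1/(2\nu)$.

**Density ratio.** For such $t$, define $\psi_t$ as $\psi$ with $tV$ in place of $V$. Put $X=\operatorname{tr}\mathrm DV-\langle z,V\rangle$. When $\|M\|\le1/2$, we have $|\log\det(\mathbb I+M)-\operatorname{tr}M|\le\|M\|_{HS}^2$. Therefore
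$$|\psi_t-tX|\le2t^2\nu^2 .$$
Taking $t=1$ gives the first bound in (2).

By injectivity and change of variables, $\int_\Omega e^{\psi_t}\phi\le1$. Taking $t=-1/(2\nu)$ gives $\int_\Omega e^{-X/(2\nu)}\phi\le e^{1/2}$. By Markov's inequality, $X\ge-\nu(1+2\log(1/\delta))$ on $\Omega$ outside a set of probability $\delta$. Since $\psi\ge X-\nu$, the second bound follows. ∎

### B.2 Independence of shifted rank-one matrices

In B.2 and B.3, the parameters are those of Theorem 6.1, and $a\lesssim b$ means $a\le\Theta^{O(1)}b$ with an absolute exponent. Put $m'=m-r$ and $j=\lceil\gamma r/3\rceil$. By the definition of $\Theta$, we have $P\lesssim rm$, and each of
$$2,\quad\kappa,\quad L,\quad1/\gamma,\quad\log(Pd/\delta),\quad(P/\delta)^{1/j},\quad(P/\delta)^{r/m}$$
is $\lesssim1$.

**Lemma B.2.** For $q\le P$ and $\ell\le L$, let $\mathbf w_{q\ell}\in\mathbb R^r$ be Gaussian with covariance at least $\kappa^{-2}\mathbb I$, independent across $q$. Let $\mathbf S_{q\ell}\in\mathbb R^{r\times m'}$ be arbitrary random matrices. Let $\boldsymbol\xi_{q\ell}\in\mathbb R^{m'}$ be i.i.d. standard Gaussian, independent of the family $(\mathbf w,\mathbf S)$. Define
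$$R\mathbf c=\frac1{\sqrt{rm}}\Big(\sum_qc_q(\mathbf w_{q\ell}\boldsymbol\xi_{q\ell}^\top+\mathbf S_{q\ell})\Big)_{\ell\le L},\qquad\mathbf c\in\mathbb R^P .$$
Fix $1\le M\lesssim1$. There is $s=\Theta^{-O(1/\gamma)}$ such that the following implication holds with probability at least $1-\delta/2$. If $\|R\|\le M$ and all $|\mathbf w_{q\ell}|\le M\sqrt r$, then $|R\mathbf c|\ge s|\mathbf c|$ for every $k$-sparse $\mathbf c$.

*Proof.* Every failure event below is intersected with the relevant norm bound.

**Step 1: the vectors $\mathbf w_{q\ell}$ are spread out.** We claim that for some $t=\Theta^{-O(1)}$, outside probability $\delta/4$:

- (W1) all $|\mathbf w_{q\ell}|\ge t\sqrt r$;
- (W2) for each $\ell$ and each $j$-dimensional subspace of $\mathbb R^r$, fewer than $3r$ of the $\mathbf w_{q\ell}$ have a projection shorter than $t\sqrt j$.

By Lemma A.3, (W1) fails with probability at most $PL(2\kappa t)^r$.

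For (W2), take a net of the $r\times j$ matrices with orthonormal columns, of spectral-norm mesh $t\sqrt{j/r}/M$. It can be chosen with at most $(3M\sqrt{r/j}/t)^{rj}$ points. If (W2) fails, then at some net point $3r$ projections are shorter than $2t\sqrt j$. This has probability at most
$$LP^{3r}\big(3M\sqrt{r/j}/t\big)^{rj}(4\kappa t)^{3rj}\le\big(\Theta^{O(1)}t^2\big)^{rj}.$$
A suitable $t$ makes both probabilities at most $\delta/8$. From now on, condition on $(\mathbf w,\mathbf S)$ and assume (W1) and (W2).

**Step 2: one coefficient vector.** Fix a unit vector $\mathbf c$. The $Lm'$ columns of $R\mathbf c$ are independent Gaussian vectors. Those in block $\ell$ have covariance
$$\mathbf \Sigma_\ell=\frac1{rm}\sum_qc_q^2\,\mathbf w_{q\ell}\mathbf w_{q\ell}^\top .$$
By (W1), $\det(\mathbb I+a\mathbf \Sigma_1)\ge a\operatorname{tr}\mathbf \Sigma_1\ge at^2/m$. Lemma A.3 with $a=m'/x^2$ gives
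$$\Pr[|R\mathbf c|\le x]\le(2x/t)^{m'}. \tag{3}$$

Call $\mathbf c$ *$\rho$-spread* if its distance from every $3r$-sparse vector is at least $\rho$. For such $\mathbf c$, apply (W2) to the span of the bottom $j$ eigenvectors of $\mathbf \Sigma_\ell$. The corresponding eigenvalues sum to at least $\rho^2t^2j/(rm)$. So at least $r-j+1$ eigenvalues are at least $\rho^2t^2/(rm)$.

Put $d_1=L(r-j+1)m'$. Since $r\le\gamma m/8$, we have $(1-\gamma/2)d\le d_1\le d$. Lemma A.3 with $a=d_1/x^2$ gives
$$\Pr[|R\mathbf c|\le x]\le\big(3x/(\rho t)\big)^{d_1}. \tag{4}$$
Neither bound depends on the shifts $\mathbf S$.

**Step 3: all coefficient vectors.** Let $x\le1$. If $\|R\|\le M$ and $|R\mathbf c|\le x$ somewhere on a set of unit vectors, then $|R\mathbf c|\le2x$ at some point of an $(x/M)$-net of that set.

For the $3r$-sparse unit vectors, (3) and $3r\le m'/2$ bound the probability of this by
$$(3PM/x)^{3r}(4x/t)^{m'}\le\big(\Theta^{O(1)}\sqrt x\big)^{m'} .$$
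This is at most $\delta/8$ for some $x=x_1=\Theta^{-O(1)}$. Put $\rho=x_1/(4M)$. Outside this event, the triangle inequality gives $|R\mathbf c|\ge x_1/4$ for every unit vector that is not $\rho$-spread.

It remains to treat the $k$-sparse, $\rho$-spread unit vectors. We may assume $k\le P$. There are at most $P^k/k!\le(e\kappa)^d$ supports. By (4) and $d_1-k\ge\gamma d/2$, the failure probability is at most
$$(e\kappa)^d(3M/x)^k\big(6x/(\rho t)\big)^{d_1}\le\big(\Theta^{O(1)}x^{\gamma/2}\big)^d .$$
This is at most $\delta/8$ for some $x=x_2=\Theta^{-O(1/\gamma)}$. Take $s=\min\{x_1/4,x_2\}$. ∎

### B.3 Proof of Theorem 6.1

Write $\mathbf A^0=z/\sqrt m$, where $z\in\mathbb R^d$ is standard Gaussian. Derivatives of the factors are taken in $\mathbf A^0$, and derivatives of $F$ are taken in $z$. Define
$$\mathcal Q(\mathbf M)=\frac{(\mathbf u_q^\top\mathbf M\mathbf h_q)_{q\le P}}{\sqrt{rm}},\qquad F=\sqrt m\,\mathcal Q(\mathbf{BA}),\qquad F'=\sqrt m\,\mathcal Q(\mathbf B'\mathbf A').$$
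Up to a common factor, $F$ and $F'$ list the answers to the whole pool.

Condition on a value of $z$ at which the requirements of Definition 5.1 on $\mathbf B,\mathbf A$ hold. These involve only $\mathcal D$, so the pool keeps its distribution. The factors $\mathbf B',\mathbf A'$ will enter only deterministic estimates. This is why $\mathcal D'$ may depend on the pool.

**Step 1: bounds on the pool.** Let $\mathbf x_q\in\mathbb R^a$ and $\mathbf y_q\in\mathbb R^b$ be independent Gaussian vectors whose second-moment matrices have norm $\lesssim1$, with $a,b\le Lm$. Outside probability $\delta/20$, we have $|\mathbf x_q|^2\lesssim a$ and $|\mathbf y_q|^2\lesssim b$ for all $q$, and
$$\sum_q(\mathbf x_q^\top\mathbf M\mathbf y_q)^2\lesssim(P+ab)|\mathbf M|^2\quad\text{for all }\mathbf M .$$
The first two bounds are Gaussian tail bounds. The third is Lemma A.2, applied to $(\mathbf x_q\otimes\mathbf y_q)(\mathbf x_q\otimes\mathbf y_q)^\top$ truncated at those bounds.

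Apply this to the pairs $(\mathbf u_q,1)$, $(1,\mathbf h_q)$, $(\mathbf u_q,\mathbf h_q)$, $(\mathbf u_q,\mathbf A\mathbf h_q)$ and $(\mathbf B^\top\mathbf u_q,\mathbf h_q)$. Outside probability $\delta/4$, we obtain $|\mathbf B^\top\mathbf u_q|\lesssim\sqrt r$ and, for all $\mathbf M$ of the appropriate shape,
$$|\mathcal Q(\mathbf M)|\lesssim\sqrt{m/r}\,|\mathbf M|, \tag{5}$$
$$|\mathcal Q(\mathbf{MA})|\lesssim|\mathbf M|,\qquad|\mathcal Q(\mathbf{BM})|\lesssim|\mathbf M|, \tag{6}$$
$$\|\mathbf H\mapsto\mathcal Q(\mathbf{MH})\|_{HS}\lesssim\sqrt m\,|\mathbf M|,\qquad\|\mathbf H\mapsto\mathcal Q(\mathbf{HM})\|_{HS}\lesssim\sqrt m\,|\mathbf M|. \tag{7}$$
For (7), the first squared norm is at most $(rm)^{-1}\sum_q|\mathbf M^\top\mathbf u_q|^2|\mathbf h_q|^2\lesssim m|\mathbf M|^2$. The second is symmetric.

**Step 2: upper bounds.** Assume that all the bounds of Definition 5.1 hold at $z$. Since $\sqrt m\Delta\le1$, the factors for either dataset, evaluated anywhere in the unit ball around $z$, are within $\lesssim m^{-1/2}$ of $\mathbf B,\mathbf A$. By (5), the bounds (6) hold for all of these factors. On that ball,
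$$\mathrm DF[\mathbf H]=\mathcal Q\big(\mathbf B\,\mathrm D\mathbf A[\mathbf H]+\mathrm D\mathbf B[\mathbf H]\,\mathbf A\big),$$
so $\|\mathrm DF\|\lesssim1$. Next,
$$\mathrm D^2F[\mathbf V,\mathbf H]=\frac1{\sqrt m}\mathcal Q\big(\mathrm D\mathbf B[\mathbf V]\,\mathrm D\mathbf A[\mathbf H]+\mathrm D\mathbf B[\mathbf H]\,\mathrm D\mathbf A[\mathbf V]+\mathrm D^2\mathbf B[\mathbf V,\mathbf H]\,\mathbf A+\mathbf B\,\mathrm D^2\mathbf A[\mathbf V,\mathbf H]\big).$$
For unit $\mathbf V$ and $\mathbf c$, both $\|\mathrm D^2F[\mathbf V,\cdot]\|_{HS}$ and $\|\nabla^2\langle\mathbf c,F\rangle\|_{HS}$ are $\lesssim1$, for the following reasons.

- By (6), the last two terms have operator norm $\lesssim(rm)^{-1/2}$. Passing to either Hilbert–Schmidt norm costs a factor of at most $\sqrt d$.
- For fixed $\mathbf V$, the first two terms are bounded by (7).
- For fixed $\mathbf c$, the form $(\mathbf M,\mathbf H)\mapsto\langle\mathcal Q^\top\mathbf c,\mathbf{MH}\rangle$ has Hilbert–Schmidt norm at most $\sqrt{Lr}\,|\mathcal Q^\top\mathbf c|\lesssim\sqrt m$, by (5). Composing with $\mathrm D\mathbf B$ and $\mathrm D\mathbf A$ costs a factor of at most $\kappa^2$.

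The same bounds hold for $F'$. Finally,
$$F'-F=\sqrt m\,\mathcal Q\big((\mathbf B'-\mathbf B)\mathbf A'+\mathbf B(\mathbf A'-\mathbf A)\big),$$
$$\mathrm DF'-\mathrm DF=\mathcal Q\big((\mathbf B'-\mathbf B)\,\mathrm D\mathbf A'+\mathrm D\mathbf B\,(\mathbf A'-\mathbf A)+\mathbf B\,\mathrm D(\mathbf A'-\mathbf A)+\mathrm D(\mathbf B'-\mathbf B)\,\mathbf A'\big).$$
By (6) and (7), both $|F'-F|$ and $\|\mathrm DF'-\mathrm DF\|_{HS}$ are at most some $\mu\lesssim\sqrt m\,\Delta$.

**Step 3: the lower bound.** At $z$, put $\mathcal T=\mathrm D\mathbf B\circ(\mathrm D\mathbf A)^{-1}$ and $J=\mathrm DF\circ(\mathrm D\mathbf A)^{-1}$. Then
$$J\mathbf H=\mathcal Q(\mathbf{BH}+\mathcal T[\mathbf H]\mathbf A).$$
With $\mathbf w_{q\ell}=\mathbf B_\ell^\top\mathbf u_{q\ell}$, row $q$ of $\sqrt{rm}\,J$ is
$$(\mathbf w_{q\ell}\mathbf h_{q\ell}^\top)_\ell+\mathcal T^\top\big[(\mathbf u_{q\ell}(\mathbf A_\ell\mathbf h_{q\ell})^\top)_\ell\big].$$
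The second term depends on $\mathbf h_q$ only through $\mathbf A\mathbf h_q$.

Let $\mathbf K_\ell$ consist of $m'$ orthonormal columns in $\ker\mathbf A_\ell$. Write $\mathbf h_q=\tilde{\mathbf h}_q+\mathbf g_q$, where $\mathbf g_q$ is standard Gaussian and independent of $\tilde{\mathbf h}_q$. The vectors $\boldsymbol\xi_{q\ell}=\mathbf K_\ell^\top\mathbf g_{q\ell}$ are standard Gaussian. They are independent of the family $(\mathbf u_q,\tilde{\mathbf h}_q,\mathbf A\mathbf g_q)_q$.

Multiplying block $\ell$ of $J^\top\mathbf c$ on the right by $\mathbf K_\ell$ therefore gives a map $R$ of the form in Lemma B.2, with
$$|R\mathbf c|\le|J^\top\mathbf c|\le\kappa\,|\mathrm DF^\top\mathbf c| .$$
Steps 1 and 2 supply the norm bounds in that lemma. So outside probability $\delta/2$, we have $|\mathrm DF(z)^\top\mathbf c|\ge\Theta^{-O(1/\gamma)}|\mathbf c|$ for all $k$-sparse $\mathbf c$.

By Step 2, half of this lower bound holds for both $F$ and $F'$ on a ball of radius $\Theta^{-O(1/\gamma)}$ around $z$. Here we use $\epsilon\le1$ with $C_0$ large.

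**Step 4: privacy.** Now fix the pool and the attacker's coins. Let $\Omega$ be the set of $z$ with $|z|\lesssim\sqrt d$ at which the conclusions of Steps 2 and 3 hold. Averaged over the pool, $\Pr[Z\notin\Omega]\le2\delta$. This sum has $\delta$ for regularity, $\delta/4$ for Step 1, $\delta/2$ for Step 3, and $\delta/4$ for $|z|$.

For each set $S$ of at most $k$ queries, Lemma B.1 applies to the coordinates $F_S,F'_S$, with $\omega=\Theta^{O(1/\gamma)}$ and $\nu\le\Theta^{O(1/\gamma)}\sqrt m\,\Delta$. Let $V_S$ and $\psi_S$ be the resulting functions. Let $S(z)$ be the set of queries asked on dataset $\mathcal D$ with seed $z$, and define
$$\Psi(z)=z+V_{S(z)}(z),\qquad z\in\Omega .$$

The models $(\mathcal D,z)$ and $(\mathcal D',\Psi(z))$ agree on every query in $S(z)$. By induction on the rounds, they produce the same transcript. In particular, $\Psi(z)$ determines $S(z)$, so $\Psi$ is injective on $\Omega$.

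Change variables on each of the finitely many pieces $\{S(z)=S\}$. For every set $\mathcal E$ of transcripts and every $\epsilon'$, this gives
$$\Pr_{\mathcal D}[\mathcal E]\le e^{\epsilon'}\Pr_{\mathcal D'}[\mathcal E]+\Pr[Z\notin\Omega]+\Pr\big[Z\in\Omega,\ \psi_{S(Z)}(Z)<-\epsilon'\big].$$

In case (a), $S$ is constant. For $\epsilon'=\epsilon$, the second bound in (2) makes the last term at most $\delta$. In case (b), take $\epsilon'=\sqrt d\,\epsilon$. The first bound in (2) then makes the last term zero.

The hypotheses of Lemma B.1 are symmetric in $F,F'$, so the reverse inequality also holds. Averaging over the pool and the coins completes the proof. ∎

### B.4 Proof of Lemma 5.2

We apply the stability recursion of Hardt et al. (2016) to the iterates and their derivatives.

By Lemma A.1, $\|\mathbf A^0\|_2\le3$ outside probability $\delta/2$. On the ball of Definition 5.1 we then have $\|\mathbf A\|_2\le4$, and all iterates satisfy $|\mathbf B^t|\le4\beta\tau$. On the convex set defined by these two inequalities, the per-sample update
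$$g(\mathbf B,\mathbf A)=\nabla l(\mathbf W^0+\mathbf{BA})\,\mathbf A^\top$$
and its first two derivatives are bounded by $\beta M$, where $M=O((1+\beta\tau)^2)$.

One SGD step is $(1+16\eta\beta)$-Lipschitz in $\mathbf B$. In the convex case it is 1-Lipschitz. So later steps amplify a perturbation by at most $\Lambda$, and $1+\Lambda\beta\tau M\le Y$.

Differentiate the recursion once and then twice in $\mathbf A$. The inhomogeneous terms per step are at most $\eta\beta M$ and $\eta\beta M(1+\|\mathrm D\mathbf B^t\|)^2$, respectively. Hence
$$1+\|\mathrm D\mathbf B^t\|\le Y,\qquad\|\mathrm D^2\mathbf B^t\|\le Y^3 .$$

The replaced record has total weight $(\eta/b)(Tb/N)=\tau/N$, so $|\mathbf B'^t-\mathbf B^t|\le2Y/N$. Subtracting the two derivative recursions gives
$$\|\mathrm D\mathbf B'^t-\mathrm D\mathbf B^t\|\le\Lambda\beta\tau M\Big(\frac{2Y}N+\frac2N\Big)Y\le\frac{4Y^3}N .$$
Multiplying by $\sqrt d$ bounds the Hilbert–Schmidt norm. This proves the frozen case.

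If $\mathbf A$ is trained, the update of the pair is $(\nabla l\,\mathbf A^\top,\mathbf B^\top\nabla l)$. On the set $\{\|\mathbf B\|_2\le1,\|\mathbf A\|_2\le5\}$, it and its first two derivatives are $O(\beta)$. For $\beta\tau\le1/C_0$, the trajectory stays in this set and perturbations are amplified by at most 2. The same recursions show that $\mathrm D(\mathbf B,\mathbf A)$ is within $O(\beta\tau)\le1/2$ of $(\mathbf 0,\mathbb I)$. They also show that the second derivatives are $O(\beta\tau)$ and that both differences are $O(\beta\tau/N)$. ∎

### B.5 Proof of Lemma 5.3

By Lemma A.1 and rotational invariance, outside probability $Le^{-n/32}+Le^{-m/2}+e^{-r/2}\le\delta$,
$$\sigma_r(\mathbf G_\ell\mathbf A_\ell^\top)\ge\tfrac14\sqrt{\bar\lambda n/m},\qquad\|\mathbf A\|_2\le3,\qquad|(\mathbf G'-\mathbf G)\mathbf A^\top|\le2B_S\sqrt{r/m}.$$
On the ball of radius $m^{-1/2}$, the constants 3 and 2 become at most 4 and 3. In addition, $\|\mathrm D\mathbf B\|=\|\mathbf G\|_2$, $\|\mathbf G'\|_2\le2\|\mathbf G\|_2$, all second derivatives vanish, and $\|\mathrm D(\mathbf B'-\mathbf B)\|_{HS}\le\sqrt rB_S$. Divide $\mathbf B$ and $\mathbf B'$ by $\sqrt{\bar\lambda}$. ∎

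### B.6 Proof of Theorem 7.1

**(a)** Condition on the true update $\mathbf W$, and fix an integer $R$. Consider the differences $\mathbf M=\mathbf W-\tilde{\mathbf W}$ with $\|\mathbf M\|_2\ge1/R$, where $\tilde{\mathbf W}$ is reached on either dataset from a sketch of norm at most $R$. Training is locally Lipschitz, so this set has a $t$-net of size $O(t^{-d})$.

Given $\mathbf h$, the variable $\mathbf u^\top\mathbf M\mathbf h$ is Gaussian with standard deviation at least $|\mathbf M\mathbf h|$. Also $\Pr[|\mathbf M\mathbf h|\le x]\le Rx$. Hence, uniformly over the set,
$$\Pr[|\mathbf u^\top\mathbf M\mathbf h|\le Rt]=O(t\log(1/t)).$$

Suppose all $|\mathbf u_q||\mathbf h_q|\le R$ and some $\mathbf M$ in the set gives zero on all $k$ queries. Then some net point gives at most $Rt$ in absolute value on all of them. This has probability $O(t^{k-d}\log^k(1/t))$, which tends to zero with $t$. Take the union over $R$.

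By (a), it suffices in (b) and (c) to show that the update from $\mathcal D'$ is almost surely unreachable from $\mathcal D$.

**(b)** Every update $\mathbf W$ reachable from $\mathcal D$ has $\mathbf W_1\mathbf G_1^\top$ symmetric. This is the constraint noted by Y. Hu et al. (2026).

Symmetry of $\mathbf G_1'\mathbf A_1^\top\mathbf A_1\mathbf G_1^\top$ is a polynomial condition on $\mathbf A_1$. So it either fails almost surely or holds identically. Suppose it holds identically, and take $\mathbf A_1$ with a single nonzero row $\mathbf a^\top$. Then $\mathbf G_1'\mathbf a=c(\mathbf a)\mathbf G_1\mathbf a$ for a scalar $c(\mathbf a)$, whenever $\mathbf G_1\mathbf a\ne\mathbf 0$.

If $\mathbf a,\mathbf b$ have independent images, then $c(\mathbf a)=c(\mathbf a+\mathbf b)=c(\mathbf b)$. Since $\operatorname{rank}\mathbf G_1\ge2$, the function $c$ is constant. This contradicts the hypothesis.

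**(c)** Fix $\mathbf A$ with blocks of rank $r$. Suppose $\mathbf B'\mathbf A=\mathbf B(\tilde{\mathbf A})\tilde{\mathbf A}$, where the blocks of $\mathbf B'$ have rank $r$. Comparing row spaces gives $\tilde{\mathbf A}=\mathbf{MA}$ for a tuple $\mathbf M$ of $r\times r$ matrices. So $\mathbf B'$ belongs to the set $\{\mathbf B(\mathbf{MA})\mathbf M\}$, which is a $C^1$ image of $\mathbb R^{Lr^2}$.

The projection of this set onto any $Lr^2+1$ coordinates is Lebesgue-null. For almost every $\mathbf A$, near almost every $\zeta$, some $Lr^2+1$ coordinates of $\mathbf B'$ form a submersion in $\zeta$. Hence the set of such $\zeta$ is null. Fubini's theorem completes the proof. ∎

### B.7 Proof of Proposition 7.2

**(a)** Let $\hat{\mathbf u},\hat{\mathbf h}$ be the normalized query vectors, and let $\mathbf z_i$ be the rows of $\sqrt m\,\mathbf A$. Under $\mathcal D$, the answer is a known multiple of
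$$y=\sum_{i\le r}(\hat{\mathbf u}^\top\mathbf G\mathbf z_i)(\mathbf z_i^\top\hat{\mathbf h}).$$
Given the query, $y$ has mean $r\,\hat{\mathbf u}^\top\mathbf G\hat{\mathbf h}$ and variance at most $2r\|\mathbf G\|_2^2$. The same holds under $\mathcal D'$ with $\mathbf G'$. Put
$$X=\frac{y-r\,\hat{\mathbf u}^\top\mathbf G\hat{\mathbf h}}{\sqrt r\,\|\mathbf G\|_2},\qquad\mu=\frac{\sqrt r\,B_S}{\|\mathbf G\|_2}\le1 .$$
Write $\mathbb E$ and $\mathbb E'$ for expectations under the two datasets. Then $\mathbb EX=0$, $\mathbb EX^2\le2$, $\mathbb E'X=\mu$ and $\mathbb E'X^2\le9$.

The part of either law that exceeds $e^\epsilon$ times the other has mass at most $\delta$. By Cauchy–Schwarz,
$$\mathbb E'X_+\le e^\epsilon\,\mathbb EX_++3\sqrt\delta,\qquad\mathbb EX_-\le e^\epsilon\,\mathbb E'X_-+\sqrt{2\delta}.$$
Therefore
$$\mu=(\mathbb E'X_+-\mathbb EX_+)+(\mathbb EX_--\mathbb E'X_-)\le5\big(e^\epsilon-1+\sqrt\delta\big).$$

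**(b)** By the proof of Theorem 7.1(b), some entry $(a,b)$ of the antisymmetric part of $\mathbf G'\mathbf A^\top\mathbf A\mathbf G^\top$ is a nonzero polynomial in $\mathbf A$. Ask the queries $(\mathbf e_a,\mathbf G^\top\mathbf e_b)$ and $(\mathbf e_b,\mathbf G^\top\mathbf e_a)$. The two answers are always equal under $\mathcal D$, and almost surely different under $\mathcal D'$. ∎
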